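\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\sS}{\mathsf S}
\newcommand{\sJ}{\mathsf J}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{\textbf{Asymptotic normality and efficiency of the maximum likelihood estimator for a random walk with bounded jumps in a parametric random environment on $\Z^d$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
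A random walk with bounded jumps moves in an i.i.d.\ elliptic environment on $\Z^d$ whose law belongs to a regular parametric family. One path is observed until it has explored $n$ sites. We show that, in every dimension and regime, the error of the maximum likelihood estimator (MLE) has Gaussian tails on the optimal scale $n^{-1/2}$. The MLE is asymptotically normal and efficient for all such walks on $\Z$, for all ballistic walks on $\Z^d$, and for all nearest neighbor Dirichlet or balanced environments with $d\ge3$. With no assumption on the behavior of the walk, normality and efficiency still hold after a local averaging in the parameter, and for a scalar parameter normality holds at every interior point under an observable stopping rule. For regular families this strengthens the theorem of Wang and Zhang [arXiv:1808.10092], who proved consistency in probability for ballistic $(L,1)$ walks.
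\end{abstract}

\section{Introduction}

A random walk in a random environment (RWRE) is a Markov chain whose transition probabilities are themselves sampled at random; see \cite{ze}. Adelman and Enriquez \cite{ae} showed, in great generality, that a single path reveals the moments of the environment law. Likelihood methods were then developed for nearest neighbor walks on $\Z$. In the ballistic case, Comets et al.\ \cite{cfl} proved that the MLE is consistent, and Falconnet, Loukianova and Matias \cite{flm} that it is asymptotically normal and efficient. These results were extended to sub-ballistic walks in \cite{fgl} and to ballistic walks in Markov environments in \cite{alm}. Consistency for recurrent walks with finitely supported environments is proved in \cite{cfll}, and nonparametric estimation is studied in \cite{dl}. Wang and Zhang \cite{wz} considered the $(L,1)$ walk, with steps $-L,\dots,-1,1$, and proved consistency in probability in the ballistic regime (their proof is written for $L=2$). We know of no published limit law for the MLE beyond nearest neighbor walks on $\Z$.

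Here we obtain the rate of convergence, the limit law and the efficiency of the MLE for bounded jumps in any dimension. We assume neither uniform ellipticity nor logarithmic moments. In particular, the estimator of \cite{wz} turns out to be asymptotically normal whenever it is defined, including the sub-ballistic and recurrent regimes.

The branching process used in the transient cases above is not available in this generality. We use two other facts. First, the environments at the successively discovered sites are i.i.d., and the score of the path is a conditional expectation of their score. This bounds the information from above. Second, every finite exit history occurs at a positive proportion of the discovered sites. This bounds the information from below. The long time behavior of the walk enters only in showing that the information per site converges.

Several tools are borrowed. The pilot estimator of Section \ref{s:pilot} is a quantitative form of the one in \cite{ae}. Controlling the likelihood ratio through moments of its roots is the method of Ibragimov and Has'minskii \cite{ih}. The use of quadratic expansions, their stability under loss of information, and averaging over the parameter follow Le Cam and Yang \cite{ly88,ly}; see \cite{dnj} for posterior normality in adaptive experiments. Stopping according to the observed information is taken from Lai and Siegmund \cite{ls}, and regeneration times from Sznitman and Zerner \cite{sz}.

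{\it Notes:} Our regularity condition is stronger than the continuity assumed in \cite{wz}. It excludes atoms whose positions depend on the parameter. These are allowed in \cite{flm}, but can have infinite information when the walk is not ballistic \cite{fgl}. Also, for a vector parameter and a walk outside the cases (R1)--(R3) below, we prove normality only in the averaged form.

Section \ref{s:model} contains the model and the statements. Section \ref{s:path} studies the exit counts along the path. The rate is proved in Section \ref{s:rate} and the limit theorems in Section \ref{s:clt}.

\section{Model and main results}\label{s:model}
\subsection{RWRE with bounded jumps}

Let $\cE\subset\Z^d$ be finite, $\rho=\max_{e\in\cE}|e|$, and let $\Delta$ be the set of probability vectors on $\cE$ with positive entries. Given $\omega\in\Delta^{\Z^d}$, the quenched law $P_\omega$ is that of the Markov chain with $X_0=0$ and
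$$P_\omega(X_{t+1}=x+e\mid X_t=x)=\omega_x(e),\qquad e\in\cE.$$
Let $U\subset\R^p$ be open and let $\nu_\theta$, $\theta\in U$, be laws on $\Delta$. Put $\mathbb P^\theta=\nu_\theta^{\otimes\Z^d}$. The annealed law is $\bP^\theta=\mathbb P^\theta(d\omega)P_\omega(dX)$, with expectation $\bE^\theta$. Stopping times refer to $\cF_t=\sigma(X_0,\dots,X_t)$. The following conditions are in force throughout.

\medskip\noindent{\bf (C1)} {\it Every point of $\Z^d$ is a sum of elements of $\cE$.}

\medskip\noindent{\bf (C2)} {\it $\nu_\theta=f_\theta\,d\mu$ for a $\sigma$-finite measure $\mu$ on $\Delta$, where $f_\theta(a)$ is positive and $C^1$ in $\theta$. With $u_\theta=\nabla_\theta\log f_\theta$, there is $q>\max(p,2)$ such that for every compact $K\subset U$,}
$$\int\sup_{\theta\in K}\,(1+|u_\theta|^q)f_\theta\,d\mu<\infty .$$

\noindent{\bf (C3)} {\it The map $\theta\mapsto\nu_\theta$ is injective, and $I(\theta)=\int u_\theta u_\theta^\top d\nu_\theta$ is nonsingular for every $\theta\in U$.}

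\medskip
Conditions (C2) and (C3) hold for any minimal exponential family on the interior of its natural parameter set, in particular for Dirichlet laws. They also hold for mixtures, with unknown positive weights, of known linearly independent laws.

By (C1) the chain is irreducible, so it visits infinitely many sites. By ergodicity it is either recurrent for almost every $\omega$ or transient for almost every $\omega$. For a finite nonempty $\Lambda\subset\Z^d$ and $\kappa>0$, call a site $x$ {\it $(\Lambda,\kappa)$-good} if $\omega_{x+y}(e)\ge\kappa$ for all $y\in\Lambda$ and $e\in\cE$.

\subsection{Construction of the estimator}

Let $\N=\{0,1,\dots\}$. Define the exit count $N_t(x)\in\N^{\cE}$ by
$$N_t(x)_e=\#\{s<t:X_s=x,\ X_{s+1}=x+e\}.$$
For $k\in\N^\cE$ put $|k|=\sum_ek_e$, $a^k=\prod_ea(e)^{k_e}$ and
$$m_\theta(k)=\int a^k\,\nu_\theta(da),\qquad s_\theta(k)=\nabla_\theta\log m_\theta(k).$$
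Note that $m_\theta(0)=1$ and $s_\theta(0)=0$. The annealed log-likelihood of $(X_0,\dots,X_t)$, its score and the empirical information are
\begin{gather}
\ell_t(\theta)=\sum_x\log m_\theta(N_t(x)),\qquad S_t(\theta)=\sum_xs_\theta(N_t(x)),\nonumber\\
J_t(\theta)=\sum_x(s_\theta s_\theta^\top)(N_t(x)).\label{lik}
\end{gather}
The sample size is measured by the range:
$$R_t=\#\{x:N_t(x)\ne0\},\qquad\tau_n=\max\{t:R_t\le n\}.$$
Thus $\tau_n$ is the stopping time at which the walk reaches its $(n+1)$-th distinct site.

\begin{definition}
Fix a compact $\Theta\subset U$. The MLE $\hat\theta_t$ is any $\cF_t$-measurable maximizer of $\ell_t$ over $\Theta$. We write $\hat J_t=J_t(\hat\theta_t)$.
\end{definition}

\subsection{Main results}

\begin{theorem}[Consistency with the optimal rate]\label{t:rate}
There are $c,C>0$ such that for all $\theta\in\Theta$, $n\ge1$ and $r>0$,
$$\bP^\theta\Big(\sup_{t\ge\tau_n}|\hat\theta_t-\theta|>r\Big)\le Ce^{-cnr^2}.$$
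In particular, $|\hat\theta_t-\theta|=O\big(\sqrt{(\log\log R_t)/R_t}\,\big)$, $\bP^\theta$-a.s.
\end{theorem}

The scale $n^{-1/2}$ cannot be improved, since the path up to $\tau_n$ can be simulated from $n$ independent samples of $\nu_\theta$ (Lemma \ref{l:iid}).

From now on $\theta^*$ is an interior point of $\Theta$, and a star replaces the superscript $\theta^*$. Consider three cases, which concern the true parameter only.

\medskip\noindent{\bf (R1)} {\it $d=1$.}

\medskip\noindent{\bf (R2)} {\it For some $v\in\R^d$, $\bP^*$-a.s., $X_t\cdot v\to\infty$ and $R_t=O(\max_{s\le t}X_s\cdot v)$.}

\medskip\noindent{\bf (R3)} {\it The walk is transient under $\bP^*$, and the environment seen from the walk, $(\omega_{X_t+\cdot})_{t\ge0}$, has an invariant measure $\varphi\,d\mathbb P^*$ with $0<\varphi<\infty$. This measure may be infinite, but for some $\Lambda$ and every $\kappa>0$ it gives finite mass to the event that $0$ is $(\Lambda,\kappa)$-good.}

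\medskip
A {\it loss} is a continuous even function $w:\R^p\to[0,\infty)$ with convex sublevel sets and at most polynomial growth. The risk of an $\cF_{\tau_n}$-measurable estimator $\check\theta_n$ is $\mathcal R_n(\check\theta_n,\theta)=\bE^\theta w(\sqrt n(\check\theta_n-\theta))$.

\begin{theorem}[Asymptotic normality and efficiency]\label{t:clt}
Assume one of (R1)--(R3). There is a deterministic positive definite matrix $\Sigma$, equal to $I(\theta^*)$ if $d=1$ and the walk is recurrent, with the following properties.

(i) Let $\zeta_n=\tau_n$, or more generally let $\zeta_n$ be stopping times with $R_{\zeta_n}/n\to1$ in $\bP^*$-probability. Then, under $\bP^*$, $\hat J_{\zeta_n}/n\to\Sigma$ in probability and
$$\sqrt n\,(\hat\theta_{\zeta_n}-\theta^*)\Rightarrow\cN(0,\Sigma^{-1}).$$

(ii) For every loss, every $M_0\ge0$ and all estimators $\check\theta_n$,
\begin{align*}
\lim_{n}\sup_{|h|\le M_0}\mathcal R_n\Big(\hat\theta_{\tau_n},\theta^*+\frac h{\sqrt n}\Big)&=\int w\,d\cN(0,\Sigma^{-1})\\
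&\le\sup_M\liminf_n\sup_{|h|\le M}\mathcal R_n\Big(\check\theta_n,\theta^*+\frac h{\sqrt n}\Big).
\end{align*}
\end{theorem}

\begin{remark}
Since $R_t\le t$, (R2) holds for every ballistic walk, that is, whenever $\liminf_t X_t\cdot v/t>0$ a.s. According to \cite{oai}, this includes all uniformly elliptic nearest neighbor walks in $d\ge2$ that are a.s.\ transient in some direction.

For nearest neighbor walks in $d\ge3$, (R3) holds in two classes that need not be ballistic. Elliptic i.i.d.\ balanced environments are transient and have an invariant probability equivalent to $\mathbb P^*$ (\cite{gz}, Theorem 2 and its proof). Dirichlet environments with arbitrary weights are transient \cite{sa}. For these, let $1/\gamma(\omega)$ be the sum of the quenched probabilities of the simple paths from $0$ stopped on leaving a box $\Lambda$. If $\Lambda$ is large, the environment seen from the walk run at jump rate $\gamma$ has an invariant probability $\varphi_0\,d\mathbb P^*$ with $\varphi_0>0$ (\cite{bo}, Theorem 1, Remark 2 and Lemma 3 of the arXiv version). Then $\varphi=\gamma\varphi_0$ is invariant for the jump chain, and (R3) holds because $\gamma\le\kappa^{-\#\Lambda}$ when $0$ is good.
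\end{remark}

The estimator of \cite{wz} ignores the negative sites. It is covered too.

\begin{corollary}\label{c:wz}
Let $\cE=\{-L,\dots,-1,1\}$ and suppose that the hitting times $T_n$ of the sites $n\ge1$ are $\bP^*$-a.s.\ finite. Let $\bar\theta_n$ maximize $\sum_{x=0}^{n-1}\log m_\theta(N_{T_n}(x))$ over $\Theta$. Then $\bP^*(|\bar\theta_n-\theta^*|>r)\le Ce^{-cnr^2}$, $\bar\theta_n\to\theta^*$ a.s., and $\sqrt n(\bar\theta_n-\theta^*)\Rightarrow\cN(0,\Sigma^{-1})$.
\end{corollary}

The last theorem needs none of (R1)--(R3). Call probability densities $\pi_n$ {\it flat} if they are supported in a fixed compact subset of the interior of $\Theta$ and
$$\int|\pi_n(\theta+h/\sqrt n)-\pi_n(\theta)|\,d\theta\to0\qquad\text{for every }h\in\R^p.$$
Examples are any fixed density with such a support, and the uniform densities on balls around $\theta^*$ of radii $r_n\to0$ with $\sqrt n\,r_n\to\infty$ arbitrarily slowly.

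\begin{theorem}[Arbitrary dimension and regime]\label{t:all}
(i) Let $p=1$ and $\sigma_n=\inf\{t:\hat J_t\ge n\}$. Under $\bP^*$, $\sigma_n$ is finite, $R_{\sigma_n}/n$ is tight in $(0,\infty)$, and $\sqrt n(\hat\theta_{\sigma_n}-\theta^*)\Rightarrow\cN(0,1)$.

(ii) Let $p\ge1$ and let $\pi_n$ be flat. Uniformly over Borel sets $B$,
$$\int\bP^\theta\big(\hat J_{\tau_n}^{1/2}(\hat\theta_{\tau_n}-\theta)\in B\big)\pi_n(\theta)\,d\theta\to\cN(0,\mathrm{Id})(B).$$
Moreover, for every loss and all estimators $\check\theta_n$,
$$\liminf_n\int\big[\mathcal R_n(\check\theta_n,\theta)-\mathcal R_n(\hat\theta_{\tau_n},\theta)\big]\pi_n(\theta)\,d\theta\ge0.$$
\end{theorem}

\section{Exit counts in the path of the RWRE}\label{s:path}

Fix $\delta\in(0,1]$ such that the closed $\delta$-neighborhood $\Theta'$ of $\Theta$ lies in $U$, and put
$$G=\sup_{\theta\in\Theta'}(1+|u_\theta|^q)f_\theta\in L^1(\mu).$$
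The constants $c,C>0$ may change from line to line. They do not depend on $n$, $r$ or $\theta\in\Theta'$.

To prove Corollary \ref{c:wz} along with the theorems, we introduce a set $D$ of recorded sites. For the theorems, $D=\Z^d$. For the corollary, $D=\N$; the sums \eqref{lik} and the count $R_t$ then run over $D$ only, and $\bP^\theta$ is redefined so that the sites of $D$ have law $\nu_\theta$ and the others have law $\nu_{\theta^*}$. This leaves $\bP^*$ unchanged and gives $\tau_n=T_n$ and $\hat\theta_{\tau_n}=\bar\theta_n$. The hypothesis of the corollary forces the walk to reach $0$ a.s.\ from each negative site, a property of the negative environment alone. By irreducibility, $\tau_n$ is then finite under every $\bP^\theta$.

In both settings, $\exp(\ell_\zeta(\eta)-\ell_\zeta(\theta))$ is the density of $\bP^\eta$ with respect to $\bP^\theta$ on $\cF_\zeta$, for every stopping time $\zeta$ that is finite under both laws.

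\subsection{The score as a conditional expectation}

Realize the walk by attaching to each site $x$ a sequence $\xi_x$ of steps, i.i.d.\ with law $\omega_x$ given $\omega$, and using its $j$-th term at the $j$-th visit. Let $x_i=X_{\tau_{i-1}}$ be the $i$-th discovered site of $D$ and $N_t^i=N_t(x_i)$. For $g\in L^1(\nu_\theta)$ put
$$\langle g\rangle_\theta(k)=\frac1{m_\theta(k)}\int g(a)a^k\,\nu_\theta(da).$$

\begin{lemma}\label{l:iid}
Under $\bP^\theta$ the pairs $(\omega_{x_i},\xi_{x_i})$ are i.i.d.\ copies of $(\omega_0,\xi_0)$. For every finite stopping time $\zeta$, $\bE^\theta[g(\omega_{x_i})\mid\cF_\zeta]=\langle g\rangle_\theta(N^i_\zeta)$.
\end{lemma}
\begin{proof}
The event $\{x_1=y_1,\dots,x_i=y_i\}$, and on it the path up to $\tau_{i-1}$, are determined by the pairs at $y_1,\dots,y_{i-1}$ and outside $D$. So the pair at $x_i$ has the stated law and is independent of the earlier pairs and of $\cF_{\tau_{i-1}}$. This also gives the formula on $\{\zeta\le\tau_{i-1}\}$, where $N_\zeta^i=0$. On the complement it is Bayes' formula, since a path of length $t$ has quenched probability $\prod_{x\in\Z^d}\omega_x^{N_t(x)}$.
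\end{proof}

By (C2), $m_\theta(k)$ is $C^1$ in $\theta$, $s_\theta=\langle u_\theta\rangle_\theta$ and $\int u_\theta\,d\nu_\theta=0$. Lemma \ref{l:iid} and the inequalities of Jensen and Marcinkiewicz--Zygmund give, for stopping times $\zeta\le\tau_n$ and $\theta\in\Theta'$,
\begin{equation}\label{score}
S_\zeta(\theta)=\bE^\theta\Big[\sum_{i\le n}u_\theta(\omega_{x_i})\,\Big|\,\cF_\zeta\Big],\qquad\bE^\theta|S_\zeta(\theta)|^q\le Cn^{q/2}.
\end{equation}
For $g\ge0$, Doob's inequality gives
\begin{equation}\label{doob}
\bP^\theta\Big(\sup_t\sum_{i\le n}\langle g\rangle_\theta(N_t^i)\ge\lambda\Big)\le\frac n\lambda\int g\,d\nu_\theta .
\end{equation}
Put $Y_\theta=\langle G/f_\theta\rangle_\theta\ge1$. For $\theta\in\Theta$ and $|\eta-\theta|\le\delta$ we have, as functions of $k$,
\begin{equation}\label{env}
\frac{m_\eta}{m_\theta}|s_\eta|^q\le Y_\theta,\qquad\Big|\Big(\frac{m_\eta}{m_\theta}\Big)^{1/q}-1\Big|\le|\eta-\theta|\,Y_\theta^{1/q}.
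\end{equation}
The first bound is Jensen's inequality. It shows that $|\nabla_\eta(m_\eta/m_\theta)^{1/q}|\le Y_\theta^{1/q}$, which gives the second. Likewise, \eqref{env} holds with $(f,u,G/f_\theta)$ in place of $(m,s,Y_\theta)$.

\subsection{A pilot estimator}\label{s:pilot}

\begin{proposition}\label{p:pilot}
There are $\cF_{\tau_n}$-measurable $\tilde\theta_n$ such that $\bP^\theta(|\tilde\theta_n-\theta|\ge r)\le Ce^{-cnr^2}$ for all $\theta\in\Theta'$, $n\ge1$ and $r>0$.
\end{proposition}

The proof rests on three lemmas. The first replaces uniform ellipticity.

\begin{lemma}\label{l:good}
For every $\Lambda$ and $\ve>0$ there is $\kappa\in(0,1)$ such that, for all $\theta\in\Theta'$ and $n\ge1$, with $\bP^\theta$-probability at least $1-e^{-n}$ fewer than $\ve n$ of $x_1,\dots,x_n$ fail to be $(\Lambda,\kappa)$-good.
\end{lemma}
\begin{proof}
The set $\{x_1,\dots,x_n\}$ contains $0$ and is connected in the graph joining points at distance at most $\rho$. There are at most $C^n$ such sets $A$ of size $n$. If at least $\ve n$ points of a fixed $A$ are not good, then at least $\ve n/\#\Lambda$ sites of $A+\Lambda$ have a transition probability below $\kappa$. By independence, this has probability at most $2^{n\#\Lambda}\beta_\kappa^{\ve n/\#\Lambda}$, where $\beta_\kappa=\int_{\{\min_ea(e)<\kappa\}}G\,d\mu$. Since $\beta_\kappa\to0$ as $\kappa\to0$, a union bound proves the lemma.
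\end{proof}

\begin{lemma}\label{l:hist}
Let $V_n(k)=\#\{t<\tau_n:X_t\in D,\ N_t(X_t)=k\}$. For each $k\in\N^\cE$ there are $c_k,C_k>0$ with $\bP^\theta(V_n(k)<c_kn)\le C_ke^{-c_kn}$ for all $\theta\in\Theta'$ and $n\ge1$.
\end{lemma}
\begin{proof}
There is a path $\gamma$ from $0$ to $0$ whose exit count at $0$ is $k$: make each required step in turn and follow it by a shortest path back to $0$. Let $l$ be its length and $\Lambda$ its set of vertices. We may assume $n>l$.

For $0\le j<m:=\lfloor n/(l+1)\rfloor$, start a trial at time $\tau_{j(l+1)}$. Call it successful if the next $l$ steps are those of $\gamma$, and good if it starts at a $(\Lambda,\kappa)$-good site. Trial $j$ ends strictly before $\tau_{(j+1)(l+1)}\le\tau_n$, and it starts at a new site. Hence $V_n(k)$ is at least the number $A$ of successes.

Under $P_\omega$, a good trial succeeds with probability at least $\kappa^l$ given the past. If $B$ is the number of good trials, successive conditioning yields
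$$E_\omega\big[e^{-A}(1-\kappa^l/2)^{-B}\big]\le1.$$
Choose $\kappa$ by Lemma \ref{l:good} with $\ve=1/(4l+4)$, so that $\bP^\theta(B<m/2)\le e^{-n}$. Then
$$\bP^\theta(A<c_kn)\le e^{-n}+e^{c_kn}(1-\kappa^l/2)^{m/2},$$
and it remains to take $c_k$ small.
\end{proof}

Let $Q_\theta(k,e)=m_\theta(k+\mathbf 1_e)/m_\theta(k)$, where $\mathbf 1_e$ is the unit vector of $\N^\cE$ indexed by $e$.

\begin{lemma}\label{l:id}
There is $j_0$ such that $\max_{|k|\le j_0,\,e}|Q_\theta(k,e)-Q_\eta(k,e)|\ge c|\theta-\eta|$ for all $\theta,\eta\in\Theta'$.
\end{lemma}
\begin{proof}
Each $m_\theta(k)$ is a product of $|k|$ factors $Q_\theta(k',e)\in[0,1]$. So if the claim fails, there are $\theta_j\ne\eta_j$ with $m_{\theta_j}(k)-m_{\eta_j}(k)=o(|\theta_j-\eta_j|)$ for every $k$. Pass to a subsequence along which $\theta_j\to\theta$, $\eta_j\to\eta$ and $(\theta_j-\eta_j)/|\theta_j-\eta_j|\to h$. A finite signed measure on the bounded set $\Delta$ is determined by its moments. Thus $\nu_\theta=\nu_\eta$, and $\theta=\eta$. It follows that $0=h\cdot\nabla m_\theta(k)=\int a^k(h\cdot u_\theta)\,d\nu_\theta$ for all $k$. Therefore $h\cdot u_\theta=0$ a.e., contrary to (C3).
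\end{proof}

\begin{proof}[Proof of Proposition \ref{p:pilot}]
Fix $k$. By Lemma \ref{l:hist} there are a.s.\ infinitely many $t$ with $X_t\in D$ and $N_t(X_t)=k$. At each of them, the next step has conditional law $Q_\theta(k,\cdot)$ given $\cF_t$. So these steps are i.i.d. Let $\hat Q_n(k,\cdot)$ be the empirical law of the first $\lceil c_kn\rceil$ of them if $V_n(k)\ge c_kn$, and the uniform law otherwise. Hoeffding's inequality and Lemma \ref{l:hist} give
$$\bP^\theta\Big(\max_{|k|\le j_0,\,e}|\hat Q_n(k,e)-Q_\theta(k,e)|\ge r\Big)\le Ce^{-cnr^2}$$
for $r\le1$, and the event is empty for $r>1$. Let $\tilde\theta_n$ minimize this maximum over $\Theta'$, and apply Lemma \ref{l:id}.
\end{proof}

\subsection{Convergence of the information per site}

In this subsection we work under $\bP^*$ and write $s=s_{\theta^*}$, $u=u_{\theta^*}$.

\begin{proposition}\label{p:info}
Assume one of (R1)--(R3). There is a deterministic matrix $\Sigma$ such that $J_{\zeta_n}(\theta^*)/n\to\Sigma$ in probability, for all stopping times $\zeta_n\le\tau_{2n}$ with $R_{\zeta_n}/n\to1$ in probability. If $d=1$ and the walk is recurrent, then $\Sigma=I(\theta^*)$.
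\end{proposition}

For transient walks, with $D=\Z^d$, we first establish the following property:
\begin{equation}\label{lln}
\begin{gathered}
\text{for every bounded $\psi:\N^\cE\to\R$ with $\psi(0)=0$,}\\
R_t^{-1}\textstyle\sum_x\psi(N_t(x))\text{ converges a.s.\ to a constant.}
\end{gathered}
\end{equation}

\begin{lemma}\label{l:reg}
(R2) implies \eqref{lln}.
\end{lemma}
\begin{proof}
Let $\beta=\bP^*(X_t\cdot v\ge0\text{ for all }t)$. If $\beta=0$, the walk would a.s.\ go strictly below each level it visits, which is impossible when $X_t\cdot v\to\infty$. So $\beta>0$.

Call $t\ge1$ a record time if $X_t\cdot v>\max_{t'<t}X_{t'}\cdot v$, and a regeneration time if, in addition, $X_{t'}\cdot v\ge X_t\cdot v$ for all $t'\ge t$. At a record time no site of $\{y:y\cdot v\ge X_t\cdot v\}$ has yet been left. So, given $\cF_t$, it is a regeneration time with probability $\beta$. There are infinitely many record times, hence infinitely many regeneration times by L\'evy's zero--one law.

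Cut the path at the regeneration times. Different pieces make their steps from disjoint sets of sites. Hence, for any possible pieces $\gamma_0,\dots,\gamma_j$, the probability that they are the first $j+1$ pieces is $\beta\prod_{i\le j}\bP^*(\gamma_i)$, where $\bP^*(\gamma)$ is the probability that the walk begins with the steps of $\gamma$. The pieces after the first are therefore i.i.d.

The expected number of regeneration levels in $(0,z]$ is $\beta$ times that of record levels, so it is at least $\beta\lfloor z/(\rho|v|)\rfloor$. By the elementary renewal theorem, the height of a piece has finite mean. By (R2), the first $j$ pieces then contain $O(j)$ sites a.s., so the number of sites in a piece has finite mean as well. In particular, the $j$-th piece contains $o(j)$ sites a.s. Now \eqref{lln} follows from the strong law of large numbers.
\end{proof}

\begin{lemma}\label{l:hopf}
(R3) implies \eqref{lln}.
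\end{lemma}
\begin{proof}
The $\sigma$-finite measure $\mathbf M=\varphi\,d\bP^*$ is equivalent to $\bP^*$ and is preserved by the shift $\vartheta(\omega,X)=(\omega_{X_1+\cdot},X_{1+\cdot}-X_1)$. Fix $\ve\in(0,1)$ and take $\kappa$ from Lemma \ref{l:good}. Let $\chi$ be the indicator that $0$ is good, and $R_t'$ the number of good sites visited before time $t$. By Borel--Cantelli, $R_t'\ge(1-\ve)R_t$ for all large $t$, a.s.

Thus $\chi\in L^1(\mathbf M)$ and $\sum_t\chi\circ\vartheta^t=\infty$ a.e., so $\vartheta$ is conservative by Maharam's recurrence theorem (\cite{aa}, Section 1.1). It is also ergodic. Indeed, let $A$ be invariant and $H(\omega)=P_\omega(A)$. Martingale convergence gives $H\circ\vartheta^t\to\mathbf 1_A$, while conservativity gives $\liminf_t|H\circ\vartheta^t-H|=0$. So $H=\mathbf 1_A=H\circ\vartheta$ a.e. By (C1), $H$ is a.e.\ translation invariant, hence constant.

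Write $\mathcal S_tg=\sum_{j<t}g\circ\vartheta^j$, and let $g_0=\chi\mathbf 1\{X_t\ne0\text{ for all }t\ge1\}$. By transience, $0<\mathbf M(g_0)<\infty$. Hopf's ratio ergodic theorem (\cite{aa}, Section 2.2) states that
$$\mathcal S_tg/\mathcal S_tg_0\to\mathbf M(g)/\mathbf M(g_0)\quad\text{a.e., for every }g\in L^1(\mathbf M).$$

The sum $\mathcal S_tg_0$ counts the good sites whose last visit precedes $t$. For $\lambda\ge1$, let $g_\lambda$ be $\chi$ times the indicator that the first return to $0$ takes place, but only after the walk has been at distance more than $\lambda$. If a site farther than $\lambda$ from $X_t$ is visited both before and after $t$, such an excursion starts at its last visit before $t$. Hence
$$0\le R_t'-\mathcal S_tg_0\le(2\lambda+1)^d+\mathcal S_tg_\lambda .$$
Since $\mathbf M(g_\lambda)\to0$ as $\lambda\to\infty$, we get $R_t'/\mathcal S_tg_0\to1$ a.s.

Finally take $g=\chi\,[\psi(N_\infty(0))-\psi(N_\infty(0)-N_1(0))]$. Telescoping over the visits to each site gives
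\begin{align*}
\mathcal S_tg&=\sum_{x\text{ good}}\big[\psi(N_\infty(x))-\psi(N_\infty(x)-N_t(x))\big]\\
&=\sum_{x\text{ good}}\psi(N_t(x))+O(R_t'-\mathcal S_tg_0).
\end{align*}
So the average of $\psi(N_t(x))$ over the good visited sites converges a.s.\ to a constant. For large $t$ it differs from the average over all visited sites by at most $2\ve\sup|\psi|$. Letting $\ve\to0$ proves \eqref{lln}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:info}]
{\it Transient walks.} We first check that a transient walk on $\Z$ satisfies (R2). Its jumps are bounded, so it tends to $+\infty$ or to $-\infty$. Let $H(x)$ be the quenched probability of tending to $-\infty$ from $x$, and suppose $\bP^*(X_t\to-\infty)>0$. By irreducibility and the ergodic theorem there is $\ve>0$ such that, a.s., $\min_{0\le y\le\rho}H(x+y)>\ve$ for infinitely many $x>0$. A path tending to $+\infty$ meets all these blocks, whereas martingale convergence gives $H(X_t)\to0$ along it. So $\bP^*(X_t\to+\infty)=0$. The direction is thus deterministic, and (R2) holds with $v=1$ or $v=-1$.

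Hence \eqref{lln} holds in all the transient cases. It also holds for $D=\N$, which then omits only finitely many visited sites. Apply it to the entries of $\psi_\lambda=ss^\top\mathbf 1\{|s|\le\lambda\}$, and call the limit $\Sigma_\lambda$. By \eqref{env} and Lemma \ref{l:iid},
$$\bE^*\Big|J_{\zeta_n}(\theta^*)-\sum_{i\le2n}\psi_\lambda(N^i_{\zeta_n})\Big|\le\lambda^{2-q}\sum_{i\le2n}\bE^*Y_{\theta^*}(N^i_{\zeta_n})\le Cn\lambda^{2-q}.$$
So $\Sigma_\lambda$ has a limit $\Sigma$ as $\lambda\to\infty$, and $J_{\zeta_n}(\theta^*)/n\to\Sigma$ in probability.

{\it Recurrent walks on $\Z$.} Fix $j\ge1$, and let $B_n$ be the number of sites of $D$ with $1\le|N_{\zeta_n}(x)|<j$. Let $F_x$ be the event that $x$ is visited and that the walk then goes to distance more than $\lambda$ from $x$ before making $j$ steps from $x$. By the quenched Markov property and stationarity, $\bP^*(F_x)\le\bP^*(F_0)$. By recurrence, $\bP^*(F_0)\to0$ as $\lambda\to\infty$. A site $x$ counted by $B_n$ satisfies $|x|\le2\rho n$, and either $|x-X_{\zeta_n}|\le\lambda$ or $F_x$ occurs. Therefore
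$$\bE^*B_n\le2\lambda+1+(4\rho n+1)\bP^*(F_0),$$
and so $\bE^*B_n=o(n)$.

Let $\Xi_l^i\in\N^\cE$ count the first $l$ terms of $\xi_{x_i}$. The martingale $(s(\Xi^i_l))_{l\ge0}$ is bounded in $L^q$. It converges to $u(\omega_{x_i})$, because $\omega_{x_i}=\lim_l\Xi_l^i/l$. The variables
$$d_i^j=\sup_{l\ge j}\big|(ss^\top)(\Xi^i_l)-(uu^\top)(\omega_{x_i})\big|$$
are i.i.d.\ in $i$. By Doob's inequality $d_1^0\in L^{q/2}$, and so $\bE^*d_1^j\to0$ as $j\to\infty$. H\"older's inequality gives
$$\Big|J_{\zeta_n}(\theta^*)-\sum_{i\le R_{\zeta_n}}(uu^\top)(\omega_{x_i})\Big|\le\sum_{i\le2n}d_i^j+B_n^{1-2/q}\Big(\sum_{i\le2n}(d_i^0)^{q/2}\Big)^{2/q}.$$
Divide by $n$, let $n\to\infty$ and then $j\to\infty$. The law of large numbers gives the limit $I(\theta^*)$.
\end{proof}

\section{Consistency}\label{s:rate}

We shall use Morrey's inequalities. If $B\subset\R^p$ is a ball of radius $\lambda$, $q'>p$ and $F$ is $C^1$ on $B$, then, with $C=C(p,q')$,
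\begin{equation}\label{morrey}
\begin{gathered}
|F(x)-F(y)|^{q'}\le C|x-y|^{q'-p}\int_B|\nabla F|^{q'}\qquad(x,y\in B),\\
\sup_B|F|^{q'}\le C\lambda^{-p}\int_B\big(|F|^{q'}+\lambda^{q'}|\nabla F|^{q'}\big).
\end{gathered}
\end{equation}

\begin{proposition}\label{p:ld}
For all $\theta\in\Theta$, $n\ge1$ and $r>0$,
$$\bP^\theta\big(\exists\,t\ge\tau_n,\ \exists\,\eta\in\Theta:\ |\eta-\theta|\ge r,\ \ell_t(\eta)\ge\ell_t(\theta)-1\big)\le Ce^{-cnr^2}.$$
\end{proposition}
\begin{proof}
We may assume $nr^2\ge16$. It suffices to treat $t\in[\tau_n,\tau_{2n}]$, since the bounds for $n,2n,4n,\dots$ can then be summed. Let $\zeta$ be the first time in this interval at which such an $\eta$ exists, and $\zeta=\tau_{2n}$ if there is none. Put
$$Z(\eta)=e^{\ell_\zeta(\eta)-\ell_\zeta(\theta)},\qquad\bar Z=\sup\{Z(\eta):\eta\in\Theta,\ |\eta-\theta|\ge r\}.$$
We must bound $\bP^\theta(\bar Z\ge e^{-1})$.

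Fix $q'\in(p,q)$ and apply \eqref{morrey} to $Z^{1/q'}$ on balls of radius $\delta/\sqrt n\le r/4$ centered in $\Theta$. With $A=\{\eta\in\Theta':|\eta-\theta|\ge3r/4\}$ we obtain
$$\bar Z\le Cn^{p/2}\int_AZ(\eta)\big(1+|S_\zeta(\eta)/\sqrt n|^{q'}\big)\,d\eta .$$
Let $H=\{|\tilde\theta_n-\theta|<r/4\}\in\cF_\zeta$. On $H$, $|\tilde\theta_n-\eta|\ge\frac23|\eta-\theta|$ for every $\eta\in A$. A change of measure, H\"older's inequality, \eqref{score} and Proposition \ref{p:pilot} give
\begin{align*}
\bE^\theta[\bar Z\mathbf 1_H]&\le Cn^{p/2}\int_A\bE^\eta\big[(1+|S_\zeta(\eta)/\sqrt n|^{q'})\mathbf 1_H\big]\,d\eta\\
&\le Cn^{p/2}\int_A\bP^\eta(H)^{1-q'/q}\,d\eta\\
&\le Cn^{p/2}\int_Ae^{-cn|\eta-\theta|^2}d\eta\le Ce^{-cnr^2}.
\end{align*}
Since also $\bP^\theta(H^c)\le Ce^{-cnr^2}$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
As $\ell_t(\hat\theta_t)\ge\ell_t(\theta)$, the inequality follows from Proposition \ref{p:ld}. For the almost sure rate, use Borel--Cantelli with $n=2^j$ and $r^2=2(\log j)/(cn)$.
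\end{proof}

\section{Asymptotic normality and efficiency}\label{s:clt}
\subsection{Quadratic expansion of the likelihood}

Let $\theta_n$ converge to an interior point of $\Theta$. The symbols $O_P$ and $o_P$ refer to $\bP^{\theta_n}$ as $n\to\infty$, and the inverse of a singular matrix is given infinite norm. For finite stopping times $\zeta_n$ put
$$\sS_n=\frac{S_{\zeta_n}(\theta_n)}{\sqrt n},\quad\sJ_n=\frac{J_{\zeta_n}(\theta_n)}n,\quad\Gamma_n(h)=\ell_{\zeta_n}\Big(\theta_n+\frac h{\sqrt n}\Big)-\ell_{\zeta_n}(\theta_n).$$

\begin{proposition}\label{p:laq}
(a) If $R_{\zeta_n}=O_P(n)$, then $\sS_n$ and $\sJ_n$ are $O_P(1)$, and for every $M$,
\begin{equation}\label{laq}
\sup_{|h|\le M}\big|\Gamma_n(h)-h\cdot\sS_n+\tfrac12h\cdot\sJ_nh\big|=o_P(1).
\end{equation}
(b) If moreover $n/R_{\zeta_n}=O_P(1)$, then $\sJ_n^{-1}=O_P(1)$ and
$$\sqrt n(\hat\theta_{\zeta_n}-\theta_n)=\sJ_n^{-1}\sS_n+o_P(1),\qquad\hat J_{\zeta_n}/n=\sJ_n+o_P(1).$$
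\end{proposition}

Since the sequence $\theta_n$ is arbitrary, these statements for $\zeta_n=\tau_n$ hold uniformly on compact subsets of the interior of $\Theta$. We begin with a lemma.

\begin{lemma}\label{l:unif}
Fix $M$ and an integer $b$, and let $y_i=m_\eta(N^i_t)/m_{\theta_n}(N_t^i)-1$. Uniformly over $t\le\tau_{bn}$ and $|\eta-\theta_n|\le M/\sqrt n$, we have $\max_i|y_i|=o_P(1)$ and
$$\sum_i|s_\eta(N_t^i)|^q=O_P(n),\qquad\sum_i|s_\eta(N_t^i)-s_{\theta_n}(N_t^i)|^2=o_P(n).$$
In particular, $J_t(\eta)=O_P(n)$ and $J_t(\eta)-J_t(\theta_n)=o_P(n)$, uniformly.
\end{lemma}
\begin{proof}
Only $i\le bn$ contribute. By \eqref{doob}, $\sup_t\sum_{i\le bn}Y_{\theta_n}(N_t^i)=O_P(n)$. Since $q>2$, the first two claims follow from \eqref{env}. Put $g_n=\sup_\eta|\nabla f_\eta-\nabla f_{\theta_n}|/f_{\theta_n}$. Then $g_n\to0$ pointwise and $g_nf_{\theta_n}\le2G$, so $\int g_n\,d\nu_{\theta_n}\to0$. Also
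$$|(1+y_i)s_\eta(N_t^i)-s_{\theta_n}(N_t^i)|\le\langle g_n\rangle_{\theta_n}(N_t^i).$$
By \eqref{doob} and the first two claims, $\sum_i|s_\eta(N^i_t)-s_{\theta_n}(N^i_t)|=o_P(n)$ uniformly. Interpolation between the exponents $1$ and $q$ gives the third claim. The statements on $J_t$ follow by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:laq}]
(a) Truncating $\zeta_n$ on an event of arbitrarily small probability, we may assume $\zeta_n\le\tau_{bn}$. Tightness follows from \eqref{score} and Lemma \ref{l:unif}.

Fix $|h|\le M$, and take $t=\zeta_n$ and $\eta=\theta_n+h/\sqrt n$ in that lemma. Integrating the gradient of $m_\cdot/m_{\theta_n}$ from $\theta_n$ to $\eta$ shows that
$$\sum_i\big(y_i-h\cdot s_{\theta_n}(N^i_{\zeta_n})/\sqrt n\big)^2=o_P(1).$$
Hence $\sum_iy_i^2=h\cdot\sJ_nh+o_P(1)$, and
$$\Gamma_n(h)=\sum_i\log(1+y_i)=\sum_iy_i-\tfrac12h\cdot\sJ_nh+o_P(1).$$
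The function $r_n=f_\eta/f_{\theta_n}-1-h\cdot u_{\theta_n}/\sqrt n$ has mean zero under $\nu_{\theta_n}$. By Lemma \ref{l:iid},
\begin{equation}\label{rem}
\sum_iy_i-h\cdot\sS_n=\bE^{\theta_n}\Big[\sum_{i\le bn}r_n(\omega_{x_i})\,\Big|\,\cF_{\zeta_n}\Big].
\end{equation}
Let $W_n=G/f_{\theta_n}\ge1$ and use \eqref{env} for the densities. On $\{W_n\le n\}$ it gives $\sqrt n|r_n|\le Mg_n\le CW_n^{1/q}$, so that $nr_n^2f_{\theta_n}\le CG$. On $\{W_n>n\}$ it gives $|r_n|\le CW_n/n$, so that $n|r_n|f_{\theta_n}\le CG$. Both $g_n$ and $\mathbf 1\{W_n>n\}$ tend to $0$ pointwise. By dominated convergence,
$$n\int_{\{W_n\le n\}}r_n^2\,d\nu_{\theta_n}\to0,\qquad n\int_{\{W_n>n\}}|r_n|\,d\nu_{\theta_n}\to0.$$
Split $r_n$ accordingly and center both parts. In the i.i.d.\ sum in \eqref{rem}, the first part tends to $0$ in $L^2$ and the second in $L^1$. This proves \eqref{laq} for each fixed $h$.

For uniformity let $F_n=e^{\Gamma_n/q}$. A change of measure and \eqref{score} give $\bE^{\theta_n}\int_{|h|\le M}|\nabla F_n|^q\,dh\le C$. By \eqref{morrey}, $F_n$ is H\"older of exponent $1-p/q$ on this ball, with constant $O_P(1)$. The function $\exp\{(h\cdot\sS_n-\frac12h\cdot\sJ_nh)/q\}$ has Lipschitz constant $O_P(1)$ there, and its reciprocal is uniformly $O_P(1)$. So the difference of the two functions tends to $0$ uniformly in probability, and taking logarithms gives \eqref{laq}.

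(b) We may also assume $\zeta_n\ge\tau_{\lceil n/b\rceil}$. Suppose that $\sJ_n$ has an eigenvalue at most $M^{-2}$. Choose a corresponding eigenvector $h$ with $|h|=M$ and $h\cdot\sS_n\ge0$. Then \eqref{laq} gives $\Gamma_n(h)\ge-\frac12-o_P(1)$. By Proposition \ref{p:ld},
$$\limsup_n\bP^{\theta_n}\big(\lambda_{\min}(\sJ_n)\le M^{-2}\big)\le Ce^{-cM^2/b}.$$
Thus $\sJ_n^{-1}=O_P(1)$, and $h_n=\sJ_n^{-1}\sS_n=O_P(1)$. By Theorem \ref{t:rate}, $\hat h_n=\sqrt n(\hat\theta_{\zeta_n}-\theta_n)=O_P(1)$. With probability tending to one, $\Gamma_n(\hat h_n)\ge\Gamma_n(h_n)$. By \eqref{laq} this forces $(\hat h_n-h_n)\cdot\sJ_n(\hat h_n-h_n)=o_P(1)$, so $\hat h_n-h_n=o_P(1)$. The claim on $\hat J_{\zeta_n}$ follows from Lemma \ref{l:unif}.
\end{proof}

\begin{lemma}\label{l:clt}
Suppose that for every $h$, under $\bP^{\theta^*+h/\sqrt n}$, the stopping time $\zeta_n$ is finite and $R_{\zeta_n}=O_P(n)$. If $J_{\zeta_n}(\theta^*)/n$ tends to a constant $\Sigma$ in $\bP^*$-probability, then $S_{\zeta_n}(\theta^*)/\sqrt n\Rightarrow\cN(0,\Sigma)$ under $\bP^*$.
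\end{lemma}
\begin{proof}
Let $\theta_n=\theta^*+h/\sqrt n$ and $Z_n=\exp(\ell_{\zeta_n}(\theta_n)-\ell_{\zeta_n}(\theta^*))$. By Proposition \ref{p:laq}(a) at $\theta_n$, $\log Z_n$ is tight under $\bP^{\theta_n}$. Since $\bE^*[Z_n;Z_n>\lambda]=\bP^{\theta_n}(Z_n>\lambda)$, the $Z_n$ are uniformly integrable under $\bP^*$, with mean one. Now use \eqref{laq} at $\theta^*$. Every subsequential limit $\sS$ of the tight sequence $S_{\zeta_n}(\theta^*)/\sqrt n$ satisfies $E\exp(h\cdot\sS-\frac12h\cdot\Sigma h)=1$ for all $h$, so its law is $\cN(0,\Sigma)$.
\end{proof}

\subsection{Proofs of the limit theorems}

\begin{proof}[Proof of Theorem \ref{t:clt} and Corollary \ref{c:wz}]
Replace $\zeta_n$ by $\zeta_n\wedge\tau_{2n}$ and take $\theta_n=\theta^*$. Proposition \ref{p:info} and Lemma \ref{l:clt} give $\sJ_n\to\Sigma$ and $\sS_n\Rightarrow\cN(0,\Sigma)$. Proposition \ref{p:laq}(b) shows that $\Sigma$ is positive definite and proves (i).

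For $\zeta_n=\tau_n$, \eqref{laq} now says that the model is locally asymptotically normal with information $\Sigma$. The inequality in (ii) is the H\'ajek--Le Cam minimax bound for such models (\cite{vw}, Theorem 3.11.5). Next let $h_n\to h$ and $\eta_n=\theta^*+h_n/\sqrt n$. Proposition \ref{p:laq} and Le Cam's third lemma give $\sqrt n(\hat\theta_{\tau_n}-\eta_n)\Rightarrow\cN(0,\Sigma^{-1})$ under $\bP^{\eta_n}$. The losses are uniformly integrable by Theorem \ref{t:rate}, which proves the equality in (ii).

The corollary is Theorem \ref{t:rate} together with part (i), in the setting $D=\N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}(i)]
Let $K$ be a compact neighborhood of $\theta^*$ in the interior of $\Theta$. By Proposition \ref{p:laq}(b),
$$\lim_{\ve\to0}\limsup_m\sup_{\theta\in K}\bP^\theta(\hat J_{\tau_m}<\ve m)=0.$$
So $\sigma_n$ is finite under $\bP^\theta$ for $\theta\in K$. As $R_{\sigma_n}>bn$ implies $\hat J_{\tau_{bn}}<n$, we also have $R_{\sigma_n}=O_P(n)$ uniformly on $K$.

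For a lower bound, work under $\bP^*$ and fix $\alpha\in(1/q,1/2)$. By Theorem \ref{t:rate}, \eqref{doob} and Borel--Cantelli along $n=2^j$, a.s.\ for all large $t$,
$$|\hat\theta_t-\theta^*|\le R_t^{-\alpha},\qquad\sum_{i\le R_t}Y_{\theta^*}(N_t^i)\le2^{-q}R_t^{\alpha q}.$$
Then \eqref{env} gives $m_{\hat\theta_t}(N^i_t)\ge2^{-q}m_{\theta^*}(N^i_t)$, and hence $\hat J_t\le4\sum_{i\le R_t}Y_{\theta^*}(N_t^i)$. Since $\sigma_n\to\infty$ a.s., \eqref{doob} yields $\limsup_n\bP^*(R_{\sigma_n}\le\ve n)\le C\ve$. So $R_{\sigma_n}/n$ is tight in $(0,\infty)$.

By Theorem \ref{t:rate} and Lemma \ref{l:unif}, $\hat J_t=J_t(\theta^*)+o_P(n)$ for both $t=\sigma_n-1$ and $t=\sigma_n$. One step changes only one term of $J_t(\theta^*)$, and by Lemma \ref{l:unif} all terms are uniformly $O_P(n^{2/q})$. Since $\hat J_{\sigma_n-1}<n\le\hat J_{\sigma_n}$, we get $J_{\sigma_n}(\theta^*)/n\to1$ in probability. Lemma \ref{l:clt} and Proposition \ref{p:laq}(b) finish the proof.
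\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}(ii)]
We omit the subscript $\tau_n$. Sample $\theta$ from $\pi_n$ and then the path from $\bP^\theta$, and let $\bar\bE$ denote the joint expectation. Let $\bar\pi$ be the conditional density of $\theta$ given $\cF_{\tau_n}$. Let $g$ be the density of $\cN(\hat\theta,\hat J^{-1})$, with $\hat J$ replaced by $n\,\mathrm{Id}$ when it is singular, an event of vanishing probability. We claim that
\begin{equation}\label{bvm}
\bar\bE\int|\bar\pi-g|\to0.
\end{equation}
We adapt the proof of Theorem 10.1 in \cite{van}. We have $\int|\bar\pi-g|=2\int(1-g/\bar\pi)^+\bar\pi$ and, where $\bar\pi(\theta)>0$,
$$\frac{g(\theta)}{\bar\pi(\theta)}=\int\frac{\pi_n(\eta)}{\pi_n(\theta)}e^{\epsilon(\theta,\eta)}g(\eta)\,d\eta,\qquad\epsilon(\theta,\eta)=\ell(\eta)-\ell(\theta)-\log\frac{g(\eta)}{g(\theta)}.$$
Here $\pi_n(\eta)e^{\epsilon(\theta,\eta)}$ is read as $0$ when $\pi_n(\eta)=0$. Jensen's inequality gives
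\begin{equation}\label{jen}
\bar\bE\int|\bar\pi-g|\le2\int\pi_n(\theta)\,\bE^\theta\!\int\Big(1-\frac{\pi_n(\eta)}{\pi_n(\theta)}e^{\epsilon(\theta,\eta)}\Big)^+g(\eta)\,d\eta\,d\theta .
\end{equation}
Substitute $\eta=\theta+h/\sqrt n$ and fix $\ve>0$. By the uniform version of Proposition \ref{p:laq}, there is $M$ such that the following holds for all large $n$ and all $\theta$ in the support of $\pi_n$. With $\bP^\theta$-probability at least $1-\ve$, the Gaussian density of $h$ is bounded by $M$, it has mass at most $\ve$ outside $\{|h|\le M\}$, and $|\epsilon(\theta,\eta)|\le\ve$ on that ball. Since $(1-xy)^+\le|1-x|+(1-y)^+$ for $x,y\ge0$, the right side of \eqref{jen} is at most
$$6\ve+2M\int_{|h|\le M}\int|\pi_n(\theta+h/\sqrt n)-\pi_n(\theta)|\,d\theta\,dh.$$
Flatness and dominated convergence prove \eqref{bvm}. The first assertion follows, because $\hat J^{1/2}(\hat\theta-\theta)$ is standard normal when $\theta$ has density $g$.

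For the second, let $w_\lambda=\min(w,\lambda)$. By Anderson's inequality, the function $z\mapsto\int w_\lambda(\sqrt n(z-\theta))g(\theta)\,d\theta$ is minimal at $z=\hat\theta$. Hence
$$\bar\bE\,w(\sqrt n(\check\theta_n-\theta))\ge\bar\bE\,w_\lambda(\sqrt n(\hat\theta-\theta))-2\lambda\,\bar\bE\int|\bar\pi-g| .$$
By Theorem \ref{t:rate}, $\sup_n\bar\bE\,(w-w_\lambda)(\sqrt n(\hat\theta-\theta))\to0$ as $\lambda\to\infty$. Letting $n\to\infty$ and then $\lambda\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aa} J. Aaronson, {\it An Introduction to Infinite Ergodic Theory}, Amer. Math. Soc., 1997.
\bibitem{ae} O. Adelman, N. Enriquez, Random walks in random environment: what a single trajectory tells, {\it Israel J. Math.} 142 (2004).
\bibitem{alm} P. Andreoletti, D. Loukianova, C. Matias, Parametric estimation of a one-dimensional ballistic random walk in a Markov environment, arXiv:1407.4905.
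\bibitem{bo} \'E. Bouchet, Sub-ballistic random walk in Dirichlet environment, {\it Electron. J. Probab.} 18 (2013); arXiv:1205.5709.
\bibitem{cfll} F. Comets, M. Falconnet, O. Loukianov, D. Loukianova, Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support, {\it Stochastic Process. Appl.} 126 (2016).
\bibitem{cfl} F. Comets, M. Falconnet, O. Loukianov, D. Loukianova, C. Matias, Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment, {\it Stochastic Process. Appl.} 124 (2014), 268--288.
\bibitem{dl} R. Diel, M. Lerasle, Non parametric estimation for random walks in random environment, {\it Stochastic Process. Appl.} 128 (2018).
\bibitem{dnj} K. Du, Y. Nair, L. Janson, Bernstein--von Mises for adaptively collected data, arXiv:2511.06639.
\bibitem{fgl} M. Falconnet, A. Gloter, D. Loukianova, Maximum likelihood estimation in the context of a sub-ballistic random walk in a parametric random environment, {\it Math. Methods Statist.} 23 (2014); arXiv:1405.2880.
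\bibitem{flm} M. Falconnet, D. Loukianova, C. Matias, Asymptotic normality and efficiency of the maximum likelihood estimator for the parameter of a ballistic random walk in a random environment, {\it Math. Methods Statist.} 23 (2014); arXiv:1302.0425.
\bibitem{gz} X. Guo, O. Zeitouni, Quenched invariance principle for random walks in balanced random environment, {\it Probab. Theory Related Fields} 152 (2012); arXiv:1003.3494.
\bibitem{ih} I. A. Ibragimov, R. Z. Has'minskii, {\it Statistical Estimation: Asymptotic Theory}, Springer, 1981.
\bibitem{ls} T. L. Lai, D. Siegmund, Fixed accuracy estimation of an autoregressive parameter, {\it Ann. Statist.} 11 (1983).
\bibitem{ly88} L. Le Cam, G. L. Yang, On the preservation of local asymptotic normality under information loss, {\it Ann. Statist.} 16 (1988).
\bibitem{ly} L. Le Cam, G. L. Yang, {\it Asymptotics in Statistics: Some Basic Concepts}, 2nd ed., Springer, 2000.
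\bibitem{oai} OpenAI, Directional transience implies ballisticity, preprint, 2026, github.com/openai/math.
\bibitem{sa} C. Sabot, Random walks in random Dirichlet environment are transient in dimension $d\ge3$, {\it Probab. Theory Related Fields} 151 (2011).
\bibitem{sz} A.-S. Sznitman, M. Zerner, A law of large numbers for random walks in random environment, {\it Ann. Probab.} 27 (1999).
\bibitem{van} A. W. van der Vaart, {\it Asymptotic Statistics}, Cambridge Univ. Press, 1998.
\bibitem{vw} A. W. van der Vaart, J. A. Wellner, {\it Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{wz} H.-M. Wang, M. Zhang, Maximum likelihood estimator and its consistency for an $(L,1)$ random walk in a parametric random environment, arXiv:1808.10092.
\bibitem{ze} O. Zeitouni, Random walks in random environment, in {\it Lecture Notes in Math.} 1837, Springer, 2004.
\end{thebibliography}
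\end{document}
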